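# Optimal Mechanisms Against Multiple Boundedly Rational Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal designs a mechanism for agents with independent one-dimensional private values. Each agent may lose up to $\epsilon$ in expected utility relative to a best response, and the principal judges a mechanism by its worst such outcome. We find the profit-maximizing mechanism exactly, for any number of agents, any $\epsilon>0$, any bounded value distributions and any feasibility constraint. The optimal guarantee is the same for approximate Nash and approximate coarse correlated equilibria. It is given by Myerson's formula with tangents of the revenue curve replaced by chords, randomly absent agents, and a linear charge for regret. For a single item, an optimal auction blends first and second prices and charges only the winner. For regular values and matroid constraints, the optimal parameters solve a concave program.

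## 1 Introduction

Zhao, Trott, Xiong and Zheng (2023) propose choosing a mechanism to maximize its worst-case performance over approximate coarse correlated equilibria (CCE). This objective accounts for both equilibrium selection and bounded rationality. Their theory concerns the inner problem: approximately evaluating a given policy in a game assumed to be smooth. They approach the design problem by reinforcement learning, which leaves open what the best mechanism is and what it guarantees.

Classical optimal mechanisms do not answer these questions. Take two bidders with values uniform on $[0,1]$. A second-price auction with reserve $p$ has an exact equilibrium in which, when their values exceed $p$, one bids $1$ and the other bids $p$. Its guarantee is therefore at most $\max_p p(1-p^2)<0.385$, whereas Myerson's revenue is $5/12$.

We solve the robust design problem in the setting of Myerson (1981), with general constraints and production costs. No smoothness assumption is needed, because an optimal mechanism can always be made smooth. To our knowledge, no exact solution was known for $\epsilon>0$, even for two uniform bidders.

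**Summary of results.**

1. *We give the optimal guarantee and an explicit mechanism attaining it* (Theorem 1). The guarantee holds in every $\epsilon$-CCE. No finite mechanism does better, even if agents are known to randomize independently.
2. *We give an optimal single-item auction in which only the winner pays* (Theorem 2). The price lies between zero and the winner's reported value.
3. *We show that the parameters can be found in polynomial time* for regular values and matroid constraints (Theorem 3). We also derive the sharp first-order cost of bounded rationality and a robust tax formula.

## 2 Related Work

**Approximate best responses.** Discounting payments limits the loss from $\epsilon$-incentives to $O(\sqrt\epsilon)$. This argument is attributed to Nisan (Balcan et al. 2005; see also Madarász and Prat 2017), and our payments contain such a discount. Camara, Hartline and Johnsen (2020) and Lin and Chen (2024) study the pessimistic objective with one agent; the latter obtain tight rates. Balseiro, Besbes and Castro (2021) obtain rates for one buyer whose errors favor the seller.

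**Smoothness and learning.** Smoothness gives approximation guarantees that extend to learning outcomes (Roughgarden 2015; Syrgkanis and Tardos 2013; Hartline, Syrgkanis and Tardos 2015). Aggarwal et al. (2024) bound the revenue loss of truthful auctions against mean-based learners with persistent values. Feldman, Lucier and Nisan (2016) and Zhang (2026) compute worst-case CCE revenue for the first-price auction. Zhang also takes the worst case over information structures, and we do not settle the design problem in that model.

**Robust design.** Du (2018) and Brooks and Du (2021) design auctions for rational bidders with unknown information about a common value. We borrow their idea of choosing transfers to equalize a Lagrangian across action profiles. Using one regret multiplier per agent follows Zhao et al. (2023), although none of their theorems is used here.

## 3 Problem Formulation

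**Setup.** Agents $i=1,\dots,n$ have independent private quantiles $q_i$, uniform on $[0,1]$. Agent $i$'s value is $v_i(q_i)$, where $v_i:[0,1]\to[-1,1]$ is nonincreasing. Up to scaling, this represents any bounded distribution, including those with atoms.

Feasible allocations form a compact set $X\subseteq[0,1]^n$ containing $0$, with a continuous cost $c$. Given an allocation $x$ and payments $t$, the utilities are
$$u_i=v_i(q_i)x_i-t_i,\qquad u_0=\sum_i t_i-c(x).$$

**Mechanisms.** A mechanism has action sets $A_i$ and maps each action profile to a lottery over allocations and bounded payments. We write $x_i(a)$, $t_i(a)$ and $c(a)$ for expectations over this lottery. Each $A_i$ contains an opt-out action $\bot$ giving $x_i=t_i=0$. A mechanism is *finite* if all $A_i$ are finite. Finite multistage mechanisms are included through their normal forms.

**Uncertainty sets.** A *play* is a joint law of $(q,a)$ with the given marginal on $q$, such that each $q_i$ is independent of $a_{-i}$. Every mixture of strategy profiles is a play. Agent $i$'s regret is
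$$\mathrm{Reg}_i=\sup_{\sigma:[0,1]\to A_i}\mathbb E\big[u_i(\sigma(q_i),a_{-i};q_i)-u_i(a;q_i)\big],$$
where $\sigma$ is measurable.

Fix $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ with all $\epsilon_i>0$. A play is an *$\epsilon$-CCE* if $\mathrm{Reg}_i\le\epsilon_i$ for all $i$. It is an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) if, in addition, the pairs $(q_i,a_i)$ are independent.

**Objective.** For $\mathrm{EQ}\in\{\mathrm{CCE},\mathrm{NE}\}$, let
$$\mathrm{OPT}_{\mathrm{EQ}}(\epsilon)=\sup_{M\text{ finite}}\ \inf_{\epsilon\text{-EQ of }M}\ \mathbb E[u_0].$$
Finiteness rules out mechanisms that exploit the nonexistence of equilibria. Clearly $\mathrm{OPT}_{\mathrm{CCE}}\le\mathrm{OPT}_{\mathrm{NE}}$.

## 4 Finding the Optimal Robust Mechanism

The solution has one parameter per agent, a *participation rate* $\beta_i\in[0,1)$. Throughout, $\lambda_i=\beta_i/(1-\beta_i)$.

**Definition 1 (Robust virtual values).** Let
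$$\phi_i(r)=\frac{v_i(r)-\beta_i v_i(\beta_i r)}{1-\beta_i},\qquad \Phi_i(r)=\int_0^r\phi_i=\frac1{1-\beta_i}\int_{\beta_i r}^{r}v_i .$$
Let $\bar\Phi_i$ be the least concave majorant of $\Phi_i$. Let $\bar\phi_i$ be its right derivative, or its left derivative at $1$.

Write $R_i(q)=qv_i(q)$ for the revenue curve. Myerson's virtual value is the tangent slope $R_i'(r)$, while $\phi_i(r)$ is the slope of the chord over $[\beta_i r,r]$. Both $\phi_i$ and $\bar\phi_i$ are bounded, and both are at most $1$.

**The mechanism $M_\beta$.** Agent $i$ reports $m_i\in[0,1]\cup\{\bot\}$ and receives the score $s_i=\bar\phi_i(m_i)$, with $s_i=0$ at $\bot$. The allocation attains
$$S(m)=\max\Big\{\sum_i s_ix_i-c(x):\ x\in X,\ x_i=0\text{ whenever }m_i=\bot\Big\}.$$
Ties are broken, possibly at random, using only the set of participants and their scores. Thus $x_i(r,m_{-i})$ is nonincreasing in $r$.

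Under the *reference law*, reports are independent: $m_i$ is uniform on $[0,1]$ with probability $\beta_i$, and is $\bot$ otherwise. Let $\mathbb E_i$ denote averaging over a fresh reference draw of $m_i$. Define
$$S_i(m_{\le i})=\mathbb E_{i+1}\cdots\mathbb E_nS,\qquad V(\beta)=S_0.$$
So $V(\beta)$ is the expected virtual surplus under the reference law.

Agent $i$ pays
$$t_i=\beta_ip_i+(1-\beta_i)g_i.\tag{1}$$
The first term is the threshold payment for the inflated values $v_i(\beta_i r)$:
$$p_i(m)=\int_0^{x_i(m)}v_i(\beta_i\rho(\ell))\,d\ell,\qquad \rho(\ell)=\sup\{r:x_i(r,m_{-i})>\ell\},$$
with $\sup\emptyset=0$. The second term is the *virtual payment*
$$g_i(m)=s_ix_i(m)-\big[S_i(m_{\le i})-S_i(m_{<i},\bot)\big].\tag{2}$$
Both terms vanish when $m_i=\bot$.

**Theorem 1.** *In every environment of Section 3,*
$$\boxed{\ \mathrm{OPT}_{\mathrm{CCE}}(\epsilon)=\mathrm{OPT}_{\mathrm{NE}}(\epsilon)=\max_{\beta\in[0,1)^n}\Big\{V(\beta)-\sum_i\frac{\beta_i}{1-\beta_i}\,\epsilon_i\Big\}\ }\tag{3}$$
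*Every play of $M_\beta$ satisfies*
$$\mathbb E[u_0]\ \ge\ V(\beta)-\sum_i\lambda_i\mathrm{Reg}_i,\tag{4}$$
*so $M_\beta$ guarantees the value (3) when $\beta$ is a maximizer. After merging reports with equal scores, $M_\beta$ is finite whenever the value distributions have finite support.*

We write $\mathrm{OPT}(\epsilon)$ for the common value. The proof uses three lemmas, proved in the Appendix.

The first exhibits a bad equilibrium of the same form in every mechanism. Type $q_i<\beta_i$ takes a best response of the lower-valued type $q_i/\beta_i$, and the remaining types opt out.

**Lemma 1.** *Every finite mechanism has, for some $\beta\in[0,1)^n$, an $\epsilon$-NE with $\mathbb E[u_0]\le V(\beta)-\sum_i\lambda_i\epsilon_i$.*

To allow discretization, we state the other lemmas for more general scores. Call a bounded nonincreasing function $s_i$ on $[0,1]$ *calibrated* if $\mathbb E[\phi_i(r)\mid s_i(r)]=s_i(r)$ for uniform $r$. The score $\bar\phi_i$ is calibrated, and the construction above applies to any calibrated scores.

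**Lemma 2.** *The virtual payments (2) satisfy $g_i\le s_ix_i$ and, at every profile $m$,*
$$\sum_i g_i(m)-c(m)+\sum_i\mathbb E_i[s_ix_i-g_i]=S_0.\tag{5}$$

**Lemma 3.** *Take calibrated scores and any bounded measurable functions $g_i$ that vanish at $m_i=\bot$ and satisfy (5). With payments (1), every play satisfies*
$$\mathbb E[u_0]+\sum_i\lambda_i\mathrm{Reg}_i\ge S_0.$$

*Proof of Theorem 1.* The function $V$ is bounded above by $n+\max|c|$. It is also continuous on $[0,1)^n$. Indeed, convergence of $\beta$ gives uniform convergence of $\Phi_i$ and $\bar\Phi_i$, and hence bounded almost-everywhere convergence of $\bar\phi_i$. Since $\lambda_i\epsilon_i\to\infty$ as $\beta_i\to1$, the maximum in (3) exists.

Lemma 1 bounds $\mathrm{OPT}_{\mathrm{NE}}$ by this maximum. Lemmas 2 and 3 give (4).

It remains to approach (4) with finite mechanisms. Fix $\delta>0$ and replace $\bar\phi_i$ by its average on each level set of $\lfloor\bar\phi_i/\delta\rfloor$, keeping its value on singleton level sets. The new scores are calibrated, take finitely many values, and differ from $\bar\phi_i$ by at most $\delta$. Hence $S_0\ge V(\beta)-n\delta$. Outcomes depend on a participant's report only through its score, so merging equivalent reports gives a finite mechanism. Lemmas 2 and 3 apply to it, and letting $\delta\to0$ proves (3).

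For finitely supported values, $\Phi_i$ is piecewise linear, so $\bar\phi_i$ already takes finitely many values. ∎

**Remarks.** The proof of (4) uses only the deviation to truthful reporting. It is therefore a weighted smoothness inequality, and Theorem 1 shows that certifying performance this way loses nothing.

The theorem also applies to learning. Suppose types are redrawn each round and agent $i$ has expected average regret at most $\epsilon_i$ against all maps from types to actions. A uniformly random round is then an $\epsilon$-CCE, so the principal secures (3) on average. She cannot guarantee more by announcing a new finite mechanism each round, since agents could always play the equilibrium of Lemma 1.

### 4.1 Selling a Single Item

The payments (2) may subsidize losing bidders. For a single item, equation (5) has another solution that avoids this.

**Theorem 2.** *Let $X=\{0,e_1,\dots,e_n\}$, $c=0$ and $v_i\ge0$. For every $\beta$, there is an auction satisfying (4) in which the highest positive score wins and only the winner pays. For almost every report $r$ of the winner $i$, and all reports of the others, the price lies in $[0,v_i(r)]$.*

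The price is simplest when agents share the same $v$ and $\beta$, and $\phi$ is continuous and strictly decreasing. Let $s_{(1)}$ be the winning score, and let $s_{(2)}$ be the larger of zero and the best competing score. Let $r^*$ be the winner's threshold quantile. Put $\psi(s)=\mathbb E[S\mid S\le s]$ under the reference law. The winner pays
$$\beta\,v(\beta r^*)+(1-\beta)\Big[\frac{n-1}{n}\psi(s_{(1)})+\frac1n\psi(s_{(2)})\Big].$$
As $\beta\to1$, this becomes Myerson's threshold price. For $\beta<1$ and $n\ge2$, it also depends on the winner's own bid.

## 5 Optimizing the Participation Rates

Theorem 1 reduces the design problem to $n$ real parameters. Call $v_i$ *regular* if it is nonnegative and $R_i$ is concave. Chord slopes are then nonincreasing, so no ironing is needed.

**Theorem 3.** *Suppose the values are regular, $c=0$, and $X$ consists of the indicator vectors of the independent sets of a matroid. Then the objective in (3) is concave in $\lambda\in[0,\infty)^n$. Given oracles for the $v_i$ and the matroid, a randomized algorithm finds a $\delta$-optimal $\beta$ with high probability in $\mathrm{poly}(n,1/\delta)$ operations.*

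In particular, a common participation rate is optimal when identical items are sold to identically distributed regular bidders with a common $\epsilon$.

The formula also measures the cost of bounded rationality. Let $P_i$ be agent $i$'s expected payment in Myerson's optimal mechanism under truthful play. Let $x^*$ be that mechanism's allocation, and let $\mathrm{Mye}=\sum_iP_i$.

**Corollary 1.** *Let $v_i\ge0$ and $c=0$.*

*(a) If $X$ is closed under setting coordinates to zero, then*
$$\mathrm{OPT}(\epsilon)\ge\sum_i\big(\sqrt{P_i}-\sqrt{\epsilon_i}\big)_+^2 .$$

*(b) For a single item, suppose $v_i\in C^2[0,1]$, $v_i(1)=0$ and $R_i''<0$. Put $D_i=\mathbb E[x_i^*\,q_i\,|R_i''(q_i)|]$. As $\epsilon\to0$,*
$$\mathrm{OPT}(\epsilon)=\mathrm{Mye}-(1+o(1))\sum_i\sqrt{2D_i\epsilon_i}.$$

## 6 Applications

In this section all agents have the same tolerance $\epsilon$.

**Uniform values.** Sell one item to $n$ bidders with $v(q)=1-q$. Then $\phi(r)=1-(1+\beta)r$, so the lowest acceptable reported value is $\beta/(1+\beta)$. Under the reference law, $\Pr(s_i\le s)=(1+\beta s)/(1+\beta)$ for $s\in[0,1]$. Theorems 1 and 3 give
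$$\mathrm{OPT}(\epsilon)=\sup_{0<\beta<1}\Big\{1-\frac{(1+\beta)-(1+\beta)^{-n}}{(n+1)\beta}-\frac{n\beta\epsilon}{1-\beta}\Big\}.$$

**Known values.** If every bidder values the item at $1$, then $V=1-\prod_i(1+\lambda_i)^{-1}$. For $\epsilon\le1$, the AM–GM inequality shows that $1+\lambda_i=\epsilon^{-1/(n+1)}$ is optimal, so
$$\mathrm{OPT}(\epsilon)=1-(n+1)\epsilon^{n/(n+1)}+n\epsilon .$$
Competition thus improves the exponent of the loss, although it adds no revenue with rational bidders.

**Taxation.** A taxpayer's effort $x\in[0,1]$ costs $\theta(q)x$, where $\theta$ is differentiable and increasing with values in $[0,1]$. Effort produces income $Z(x)$, which is differentiable, increasing and strictly concave, with $Z(0)=0$. A planner maximizes the tax $T$ collected. This is our model with $n=1$, $v=-\theta$, $c=-Z$ and $t=T-Z$.

Equation (2) gives $g=-Z$, so $T=\beta(p+Z)$. Suppose $\phi$ is strictly decreasing. At an interior effort assigned to report $r$, we have $Z'=-\phi(r)$ and $dp/dx=v(\beta r)$. The marginal rate $T'=dT/dZ$ therefore satisfies
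$$\frac{T'}{1-T'}=\frac{\beta}{1-\beta}\Big(1-\frac{\theta(\beta r)}{\theta(r)}\Big).$$
As $\beta\to1$, this tends to $r\theta'(r)/\theta(r)$, the revenue-maximizing case of Diamond's (1998) formula. For $\theta(r)=r^\gamma$, the robust rate is flat and strictly below the classical rate.

## 7 Future Work

The results assume independent one-dimensional values, quasilinear utility, a profit objective and an ex ante bound on regret. We do not know the optimal mechanism for multidimensional or correlated values, for separate regret bounds on each type, or for the inequality-sensitive welfare objective used by Zhao et al. (2023).

## Appendix: Proofs

We use two standard facts about Myerson's ironing.

First, let $y:[0,1]\to[0,1]$ be nonincreasing, with thresholds $\rho(\ell)=\sup\{r:y(r)>\ell\}$. Then
$$\int_0^1\phi y=\int_0^1\Phi(\rho(\ell))\,d\ell\le\int_0^1\bar\Phi(\rho(\ell))\,d\ell=\int_0^1\bar\phi y.\tag{6}$$

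Second, on each component of $\{\bar\Phi>\Phi\}$, the function $\bar\phi$ is constant and equals the average of $\phi$. Almost everywhere else, $\bar\phi=\phi$. This shows that $\bar\phi$ is calibrated.

### A.1 Proof of Lemma 1

Suppose the other agents' actions are independent with laws $\mu_{-i}$. Each action $a\in A_i$ then has an expected allocation $\hat x(a)\ge0$ and an expected payment $\hat t(a)$. For a law $\nu$ on $A_i$, let $y_\nu$ be the nonincreasing function on $[0,1]$ distributed as $\hat x(a)$ under $\nu$. Set
$$U_i(\nu,\mu_{-i})=\int_0^1v_iy_\nu-\sum_a\nu(a)\hat t(a).$$

By the rearrangement inequality, this is the highest utility of any randomized strategy whose action has law $\nu$. It is attained by a *sorted* strategy, which assigns actions to consecutive quantile intervals in decreasing order of $\hat x$. The function $U_i$ is jointly continuous, since $y_\nu$ varies continuously in $L^1$. It is concave in $\nu$, since strategies can be mixed.

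Given laws $\nu_i$ on $A_i$ and $\beta\in[0,1]^n$, put
$$\mu_i=\beta_i\nu_i+(1-\beta_i)\delta_\bot,\qquad \Delta_i=U_i(\nu_i,\mu_{-i})-U_i(\mu_i,\mu_{-i}).$$
Kakutani's theorem gives a point $(\nu,\beta)$ such that, for all $i$,
$$\nu_i\in\arg\max U_i(\cdot,\mu_{-i}),\qquad \beta_i\in\arg\max_{b\in[0,1]}b(\Delta_i-\epsilon_i).$$
If $\beta_i=1$, then $\Delta_i=0<\epsilon_i$, which forces $\beta_i=0$, a contradiction. Hence $\beta_i<1$. It follows that $\Delta_i\le\epsilon_i$, with equality if $\beta_i>0$.

Let $\sigma_i$ be a sorted strategy for $\nu_i$, with allocation $y_i$ and expected payment $T_i$. Let agent $i$ play $\sigma_i(q_i/\beta_i)$ if $q_i<\beta_i$, and $\bot$ otherwise. This strategy has action law $\mu_i$, and it is sorted because $\hat x(\bot)=0$. Its regret is therefore $\Delta_i$, so the profile is an $\epsilon$-NE. Moreover,
$$\Delta_i=\int_0^1v_iy_i-T_i-\beta_i\Big(\int_0^1v_i(\beta_ir)y_i(r)\,dr-T_i\Big)=(1-\beta_i)\Big(\int_0^1\phi_iy_i-T_i\Big).$$
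Using $\lambda_i\Delta_i=\lambda_i\epsilon_i$ and (6), agent $i$'s expected payment is
$$\beta_iT_i=\beta_i\int_0^1\phi_iy_i-\lambda_i\epsilon_i\le\beta_i\int_0^1\bar\phi_iy_i-\lambda_i\epsilon_i.$$

Put $m_i=q_i/\beta_i$ if $q_i<\beta_i$, and $m_i=\bot$ otherwise. Then $m$ has the reference law, and $\beta_i\int\bar\phi_iy_i=\mathbb E[s_ix_i]$. Every realized allocation is feasible in the problem defining $S(m)$. Summing the payment bounds and subtracting the cost proves the lemma. ∎

### A.2 Proof of Lemma 2

Let $\pi_i=s_ix_i-g_i=S_i(m_{\le i})-S_i(m_{<i},\bot)$. Participation enlarges the feasible set, so $\pi_i\ge0$. Also, $\pi_i-\mathbb E_i\pi_i=S_i-S_{i-1}$. The left side of (5) is therefore
$$S-\sum_i(\pi_i-\mathbb E_i\pi_i)=S-(S_n-S_0)=S_0.\qquad∎$$

### A.3 Proof of Lemma 3

Fix $i$ and $m_{-i}$, and suppress both. Define
$$w(q)=\int_0^1\big(v(q)-v(\beta\rho(\ell))\big)_+\,d\ell .$$
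For every type $q$ and every report, including $\bot$, we have $v(q)x-p\le w(q)$. Since $(1+\lambda)t=\lambda p+g$, this gives
$$t-\lambda u=g-\lambda\big(v(q)x-p\big)\ge g-\lambda w(q).\tag{7}$$

The sets $\{(r,\ell):r<\rho(\ell)\}$ and $\{(r,\ell):\ell<x(r)\}$ agree up to a null set. By monotonicity of $v$ and the substitution $q=\beta r$,
$$\int_0^1w=\int_0^1\!\int_0^{\beta\rho(\ell)}\big(v(q)-v(\beta\rho(\ell))\big)\,dq\,d\ell=\beta\int_0^1\big(v(\beta r)x(r)-p(r)\big)\,dr.$$

Let $\bar u=\int_0^1(v(r)x(r)-t(r))\,dr$ be the expected utility of truthful reporting against $m_{-i}$. The threshold payments cancel in $\bar u-\int w$, leaving
$$\lambda\Big(\bar u-\int_0^1w\Big)=\beta\int_0^1(\phi x-g)=\beta\int_0^1(sx-g)=\mathbb E_i[sx-g].\tag{8}$$
The second equality holds because $s$ is calibrated and $x(r)$ depends on $r$ only through $s(r)$.

Now take expectations under any play. Since $q_i$ is independent of $m_{-i}$, we have $\mathbb E[w(q_i)]=\mathbb E\int w$ and $\mathrm{Reg}_i\ge\mathbb E[\bar u-u_i]$. Combining (7) and (8),
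$$\mathbb E[t_i]+\lambda_i\mathrm{Reg}_i\ge\mathbb E\big[g_i+\mathbb E_i[s_ix_i-g_i]\big].$$
Sum over $i$, subtract the cost, and apply (5). ∎

### A.4 Proof of Theorem 2

*Priorities.* We first remove atoms by random tie-breaking. For $s>0$, let $J(s)=s+\sum_j\Pr(0<s_j\le s)$ under the reference law. An agent with score $s>0$ independently draws a priority $z_i$ uniformly from $[J(s-),J(s)]$. All other agents have priority $0$. The highest positive priority wins, with any remaining ties broken by index.

Let $\kappa$ be the continuous nondecreasing function that equals $s$ on $[J(s-),J(s)]$, with $\kappa(0)=0$. Under the reference law, the distribution function $G_j$ of $z_j$ is Lipschitz on $[0,\bar z]$, where $\bar z=n+1$. It satisfies $G_j(0)\ge1-\beta_j>0$ and $G_j(\bar z)=1$.

*Virtual payments.* With $G=\prod_jG_j$, define
$$\psi(z)=\frac1{G(z)}\int_0^z\kappa\,G',\qquad \psi_j(z)=\int_0^z(\kappa-\psi)\frac{G_j'}{G_j}.$$
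Then $0\le\psi\le\kappa$ and $\psi(\bar z)=V(\beta)$. Each $\psi_j$ is nondecreasing. Since $\psi'=(\kappa-\psi)G'/G$ almost everywhere, we have $\sum_j\psi_j=\psi$.

Let $b_j$ be the highest priority among agents other than $j$, or $0$ if there are none. Give the winner the virtual payment
$$g=\sum_j\psi_j(b_j),$$
and give all other agents virtual payment zero. If nobody wins, this sum is zero. If $j$ wins with priority $z$, it equals $\psi(z)-\psi_j(z)+\psi_j(b_j)$, which lies in $[0,\kappa(z)]$.

Hold the other priorities fixed and redraw agent $j$ from the reference law. The expected value of $s_jx_j-g_j$ is
$$\int_{b_j}^{\bar z}\big[\kappa-\psi+\psi_j-\psi_j(b_j)\big]G_j'=\int_{b_j}^{\bar z}\big[G_j\,(\psi_j-\psi_j(b_j))\big]'=\psi_j(\bar z)-\psi_j(b_j).$$
Summing over $j$ and adding $g$ gives $\psi(\bar z)=V(\beta)$. Averaging over the priority draws proves (5).

Charge the winner $i$ the price $\beta_ip_i(m)/x_i(m)+(1-\beta_i)g$. Expected payments are then given by (1), so Lemma 3 yields (4).

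*The price bound.* The price is nonnegative. Let $r$ be the winner's report, and let $r^+$ be the right endpoint of the level set of $\bar\phi$ containing $r$. For $\ell<x(r)$ we have $\rho(\ell)\ge r^+$, so $p/x\le v(\beta r^+)$. Since $g\le\bar\phi(r)$, it suffices to show that
$$(1-\beta)\bar\phi(r)\le v(r)-\beta v(\beta r^+).\tag{9}$$

We have $\bar\Phi(r^+)=\Phi(r^+)$. If $r<r^+$, it follows that $\bar\phi(r)$ is at most the average of $\phi$ on $[r,r^+]$. Monotonicity of $v$ then gives (9). For almost every $r$ with $r=r^+$, we have $\bar\phi(r)=\phi(r)$, and (9) is an equality. ∎

### A.5 Proof of Theorem 3

*Smoothing.* We may assume that each $R_i$ is a polynomial with $R_i''<0$ and $R_i(0)=R_i(1)=0$. To see this, take the $k$th Bernstein polynomial of $R_i\mathbf 1_{[0,1)}$ and mix it with $q(1-q)$, giving the latter weight $1/k$. These curves have the stated properties and converge to $R_i$ on $(0,1)$. The positive parts of the scores lie in $[0,1]$, so $V$ converges pointwise, and concavity passes to the limit. By continuity, we may also assume that all $\lambda_i>0$.

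For $\tau\ge0$, let $Q_i(\tau,\lambda_i)$ be the reference probability that $s_i>\tau$. Let $F(Q)$ be the expected rank of a set containing each $i$ independently with probability $Q_i$. The greedy algorithm gives
$$V=\int_0^\infty F(Q_1,\dots,Q_n)\,d\tau.\tag{10}$$

*One agent.* Drop the index, and let dots denote derivatives in $\lambda$. We claim that for every $\tau_0\ge0$,
$$\int_{\tau_0}^\infty\Big(\ddot Q+\frac{\dot Q^2}{1-Q}\Big)d\tau\le0.\tag{11}$$

The score of the report $q/\beta$ is
$$f(q,\lambda)=\int_0^1R'(q+uq/\lambda)\,du.\tag{12}$$
It satisfies $\partial_qf<0$, $f(0,\lambda)=v(0)$ and $f(\beta,\lambda)<0$. Thus $Q=0$ for $\tau\ge v(0)$. For $\tau\in[0,v(0)]$, $Q$ is the unique solution of $f(Q,\lambda)=\tau$ in $[0,\beta)$, and it is smooth by the implicit function theorem.

Fix $\tau<v(0)$ and put $r=Q/\beta<1$. Since $f$ increases with $\lambda$, we have $\dot Q\ge0$. Since the chord slope over $[\beta r,r]$ decreases in both $\beta$ and $r$, we have $\dot r\le0$. Differentiating $Q=\beta r$ gives
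$$\dot Q+\beta|\dot r|=\frac{r-Q}{1+\lambda},\qquad\text{so}\qquad \frac{\dot Q}{1-Q}\le\frac1{1+\lambda}.\tag{13}$$

Now let
$$H(\tau,\lambda)=\int_\tau^\infty Q\,d\tau'=\max_{0\le q\le\beta}\Big\{\lambda\int_q^{q/\beta}v-\tau q\Big\},$$
and put $d=v(Q)-v(r)\ge0$. The maximum is attained at $q=Q$, so the envelope theorem gives
$$\dot H=\int_Q^r\big(v(u)-v(r)\big)\,du\le d\,(r-Q).$$
The tangent inequality $R(Q)\le R(r)-(r-Q)R'(r)$ rearranges to $(r-Q)|v'(r)|\ge\beta d$. Differentiating $\dot H$ and using (13),
$$-\ddot H=d\,\dot Q+(r-Q)|v'(r)|\,|\dot r|\ \ge\ d\big(\dot Q+\beta|\dot r|\big)\ \ge\ \frac{\dot H}{1+\lambda}.$$
By (13), the left side of (11) is at most $\ddot H+\dot H/(1+\lambda)$ evaluated at $\tau_0$. This proves (11).

*Many agents.* For a matroid rank function, the map $w\mapsto F(1-e^{-w_1},\dots,1-e^{-w_n})$ is concave on $[0,\infty)^n$ (Dughmi, Roughgarden and Yan 2011). Indeed, its Hessian is an average of second-difference matrices of the rank function. Each is block diagonal, with a block of $-1$'s for each parallel class of a contraction and zeros elsewhere.

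Substitute $w_i=-\ln(1-Q_i)$ in (10). By this concavity, the second derivative of $V$ in a direction $\xi$ of $\lambda$-space is at most
$$\sum_i\xi_i^2\int_0^\infty\partial_iF(Q)\Big(\ddot Q_i+\frac{\dot Q_i^2}{1-Q_i}\Big)d\tau .$$
The weight $\partial_iF(Q)$ is nonnegative. It is nondecreasing in $\tau$, because rank is submodular and each $Q_j$ is nonincreasing in $\tau$. It is therefore a nonnegative mixture of indicators of half-lines $[\tau_0,\infty)$, and (11) makes each integral nonpositive. Hence $V$ is concave in $\lambda$, and so is the objective in (3).

*Computation.* Since $0\le V\le n$ and the objective vanishes at $\lambda=0$, it suffices to search over the cube $(\epsilon_i\lambda_i)_i\in[0,n]^n$. Sampling and the greedy algorithm estimate $V$ within $\eta$, with high probability, in $\mathrm{poly}(n,1/\eta)$ operations. A concave function on a cube can be maximized within $\delta$ in randomized polynomial time from evaluations accurate to $O(\delta/n)$ (Belloni et al. 2015). ∎

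### A.6 Proof of Corollary 1

(a) Run Myerson's allocation rule on the reference reports, drawing fresh quantiles for absent agents and then discarding their allocations. Each participant has Myerson's interim allocation $y_i$; let $\rho$ denote its thresholds. Since $\Phi_i(r)\ge r\,v_i(r-)$, equation (6) and Myerson's payment identity give
$$\int_0^1\bar\phi_iy_i\ge\int_0^1\rho(\ell)\,v_i(\rho(\ell)-)\,d\ell=P_i .$$
Thus $V(\beta)\ge\sum_i\beta_iP_i$. Maximizing $\beta_iP_i-\lambda_i\epsilon_i$ separately for each $i$ gives the bound.

(b) We have $R_i'(0)>0>R_i'(1)$, so every agent wins Myerson's auction with positive probability, and $D_i>0$. Extend $R_i'$ beyond $1$ along its tangent line. Then (12) defines $f_i$ for all $q\in[0,1]$, and $f_i<0$ for $q\ge\beta_i$. Hence
$$V=\mathbb E\max\{0,f_1(q_1,\lambda_1),\dots,f_n(q_n,\lambda_n)\}.$$

Put $h_i=1/\lambda_i$. Uniformly in $q$, we have $f_i=R_i'(q)+h_iqR_i''(q)/2+o(h_i)$. Ties among $0,R_1'(q_1),\dots,R_n'(q_n)$ have probability zero. Dominated convergence therefore gives
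$$V=\mathrm{Mye}-(1+o(1))\sum_iD_ih_i/2\qquad\text{as }h\to0 .$$

Since $V$ is nonincreasing in each $h_i$, it is bounded away from $\mathrm{Mye}$ outside any neighborhood of $h=0$. Maximizers in (3) thus satisfy $h\to0$ as $\epsilon\to0$. Minimizing $D_ih_i/2+\epsilon_i/h_i$ for each $i$ gives the claim. ∎
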